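# Robustified Regression Fixed Point Clusters: Non-existence, Cycles and the Exceptional Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For Least Squares Fixed Point Clusters, the fixed point algorithm converges and contractive theoretical clusters are estimated consistently. This paper determines how far consistency extends to simultaneous M-estimators of regression and scale. Piecewise smooth score functions, some sign conditions and at least one covariate are assumed. Consistency holds at all stable clusters of all regular distributions if and only if one identity links the score functions to the outlier cutoff.

If the identity fails, counterexamples arise from almost every pair of normal regressions with common normal covariates and equal error variances, mixed with a small enough second weight. The mixture has a contractive theoretical cluster, but with probability bounded away from zero the sample has no Fixed Point Cluster containing a given positive fraction of the points. This applies to Huber's Proposal 2, to Student-$t$ maximum likelihood and to the biweight S-estimator.

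If the identity holds, a suitable version of the estimator makes the algorithm converge on all data in general position. One such version has breakdown point tending to 1/2.

## 1 Introduction

A Fixed Point Cluster (FPC) is a data subset that reproduces itself when a model is fitted to it and all outliers with respect to this fit are removed from the whole dataset. The definition makes sense for any estimator. But it asks for an exact fixed point of a discontinuous map, and such a point need not exist.

Hennig (2000) settled this for least squares (LS) in linear regression; see also Hennig (2002, 2003). His Theorem 3.2 shows that alternating fitting and outlier rejection terminates. His Theorem 5.3 deduces that every contractive theoretical FPC is the almost sure limit of sample FPCs. Since LS is a poor outlier identifier (Davies and Gather 1993), his Section 4 proposes robust replacements, and his Remark 5.5 outlines how the proofs might be transferred.

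It is shown here that, among M-estimators, the transfer is possible only in exceptional cases. Let $\psi$ and $\chi$ be the score functions for regression and scale, and let $t$ be the cutoff for standardized residuals. Under the assumptions of Section 2, and with at least one covariate, the consistency theorem holds if and only if

$$a\chi(r)=r\psi(r)-s\int_r^t\psi(v)\,dv\quad(0\le r\le t)\qquad\text{for some }a,s>0. \tag{V}$$

LS satisfies (V) for every $t>1$, while the standard robust estimators of Example 3.2 do not. The main work is to prove necessity for i.i.d. data from ordinary normal mixtures.

The definitions are given in Section 2 and the characterization in Section 3. Section 4 contains a general criterion for non-existence, and shows that the algorithm then cycles. Section 5 treats convergence and breakdown under (V). A conclusion follows in Section 6, and the proofs are collected in Section 7.

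The closest work outside the FPC literature concerns iterated Huber-skip estimators. Johansen and Nielsen (2013) and Jiao and Nielsen (2017) show that iterated LS refitting approaches the fixed point of a linearized recursion, up to terms that are negligible on the scale $n^{-1/2}$. The obstruction found here occurs on the scale $n^{-1}$. Müller and Garlipp (2005) prove consistency of clusters defined as local maxima of a redescending criterion, so that an objective function is available from the outset. Orujov (2026) analyzes one application of a robust flagging map in clusterwise regression, but not its iteration. I know of no earlier non-existence theorem or characterization of the kind given here.

Two ideas are borrowed. The relation between symmetric interactions, potentials and equilibria is familiar from Hopfield (1982) and Monderer and Shapley (1996). Criteria of the form used in Section 5 occur, with a Gaussian kernel, in $\gamma$-divergence estimation (Fujisawa and Eguchi 2008).

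The notation is as follows. A data point is $z=(x,y)$ with $x=(\tilde x,1)\in\mathbb R^p\times\{1\}$. Parameters are $\theta=(\beta,\sigma)\in\Theta=\mathbb R^{p+1}\times(0,\infty)$, and $d=p+2$. The standardized residual is $r=r(z,\theta)=(y-x^\top\beta)/\sigma$. The standard normal density is $\varphi$, and $Pf=\int f\,dP$. Hennig's tuning constant is $c=t^2$.

## 2 Fixed Point Clusters based on M-estimators

### 2.1 Definition for datasets

A simultaneous M-estimator (Huber 1981) for the subset indicated by $w\in\{0,1\}^n$ solves

$$\sum_i w_i\psi(r_i)x_i=0,\qquad \sum_i w_i\chi(r_i)=\nu . \tag{2.1}$$

The fixed constant $\nu$ allows for a degrees of freedom correction. Hennig's estimator has $\psi(r)=r$, $\chi(r)=r^2-1$ and $\nu=-(p+1)$. The following is assumed throughout.

- **(A1)** $\psi$ is odd and $\chi$ is even. Both are continuous. Outside a finite set they are continuously differentiable, with derivatives bounded by a polynomial.
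- **(A2)** For some $r_0\in(0,t)$, $\chi<0$ on $[0,r_0)$ and $\chi>0$ on $(r_0,t]$. Further, $\psi\ge0$ on $[0,t]$ and $\psi(r_0)>0$.
- **(A3)** $\int_0^t\chi>0$.

For LS, (A3) is the condition $c>3$ of Hennig's Theorem 6.1. Put

$$w_\theta(z)=1[|r|\le t],\quad h(z,\theta)=\binom{\psi(r)x}{\chi(r)},\quad \Psi_n(\theta)=\sum_{i=1}^n w_\theta(z_i)h(z_i,\theta)-\binom0\nu .$$

**Definition 2.1** *If $\Psi_n(\theta)=0$, the points with $w_\theta(z_i)=1$ form an **FPC** with parameter $\theta$.*

The **fixed point algorithm** (FPA) computes a solution $\theta^k$ of (2.1) for the subset $w^k$ and sets $w^{k+1}=w_{\theta^k}$. It stops if $w^{k+1}=w^k$. Whichever solutions it selects, it can only stop at an FPC.

### 2.2 Definition for distributions

A distribution $P$ is called **regular** if $(\tilde x,y)$ has a positive continuous density $f(\tilde x,y)\le\bar f(\tilde x)$, where $\int|x|^k\bar f\,d\tilde x<\infty$ and $P|x|^k<\infty$ for all $k$. Let $\Psi_P(\theta)=P[w_\theta h(\cdot,\theta)]$.

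The points on the boundary of a strip $\{w_\theta=1\}$ are labelled by $b=(x,\pm)$, meaning $y=x^\top\beta\pm t\sigma$. Define

$$u(b)=\binom{\pm x}{t},\qquad j(b)=\binom{\pm\psi(t)x}{\chi(t)}.$$

Thus $u(b)$ describes how the boundary moves with $\theta$, and $j(b)$ is the contribution of a boundary point to (2.1). Let

$$M=\frac1\sigma P\left[w_\theta\begin{pmatrix}\psi'(r)xx^\top& r\psi'(r)x\\ \chi'(r)x^\top& r\chi'(r)\end{pmatrix}\right],\qquad H=\sum_\pm\int j(b)u(b)^\top f(\tilde x,x^\top\beta\pm t\sigma)\,d\tilde x .$$

The derivative of $\Psi_P$ is $-\Lambda$, where $\Lambda=M-H$. Unless an argument is shown, these matrices are evaluated at the zero of $\Psi_P$ under discussion.

**Definition 2.2** *A zero $\theta_0$ of $\Psi_P$ is a **theoretical FPC**. It is **stable** if the eigenvalues of $M$ have positive real parts and $\|M^{-1}H\|<1$.*

The matrix $M^{-1}H$ is the derivative at $\theta_0$ of the theoretical refitting map. The second condition therefore corresponds to Hennig's contractivity assumption (5.7).

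## 3 Consistency and inconsistency

Let $P_\beta$ be the model with $\tilde x\sim\mathcal N(0,\mathbf I_p)$ and $y=x^\top\beta$ plus an independent standard normal error. By Lemma 7.3, $P_0$ has exactly one theoretical FPC, $(0,\sigma_0)$, and it is stable.

**Theorem 3.1 (Characterization)** *Let $p\ge1$.*

*(a) Suppose that (V) holds. Let $P$ be regular and let $\theta_0$ be a stable theoretical FPC. Then almost surely there are FPC parameters $\theta_n$, for all large $n$, with $\theta_n\to\theta_0$.*

*(b) Suppose that (V) fails, and let $\alpha>0$. For Lebesgue-almost every $\beta_*$ and all sufficiently small $\epsilon>0$, the mixture*

$$P=(1-\epsilon)P_0+\epsilon P_{\beta_*}$$

*has a stable theoretical FPC $\theta_\epsilon$, which tends to $(0,\sigma_0)$ as $\epsilon\to0$. Nevertheless, there is a neighborhood $U$ of $\theta_\epsilon$ such that the events*

$$E_n=\{\text{no FPC has its parameter in }U,\text{ and no FPC contains at least }\alpha n\text{ points}\}$$

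*satisfy $\liminf_nP^n(E_n)>0$. Almost surely, infinitely many of them occur.*

In case (b) the convergence statement of (a) thus has probability zero. The two components may be arbitrarily close together or arbitrarily far apart. By equivariance, (b) covers any common nondegenerate normal covariate distribution and any common error variance.

**Example 3.2** Let $\rho(r)=\int_0^r\psi$. In each case the tuning constants are assumed to satisfy (A2) and (A3).

1. *Least squares* satisfies (V) with $s=2/(c-1)$ and $a=c/(c-1)$.
2. *Huber's Proposal 2* has $\psi(r)=\max(-k,\min(r,k))$ and $\chi=\psi^2-\chi_0$. It violates (V) whenever $k<t$: on $[k,t]$ the left side of (V) is constant and the right side is strictly increasing.
3. *Maximum likelihood estimators* have $\chi=r\psi-1$, and *S-estimators* (Rousseeuw and Yohai 1984) have $\chi=\rho-\chi_0$. In both cases (V) makes $r\rho'$ proportional to $\rho$, so that $\rho$ is a power function on $[0,t]$. Hence the Student-$t$ estimators and the biweight S-estimators fall under (b). This includes the biweight with 50% breakdown point at Hennig's cutoff $c=6.635$.

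## 4 Non-reciprocal influence and non-existence

Suppose that mass $1/n$ is added to a theoretical FPC at the boundary point $b_2$. To first order, the boundary at $b_1$ then moves outward by $\kappa(b_1,b_2)/n$, where

$$\kappa(b_1,b_2)=u(b_1)^\top\Lambda^{-1}j(b_2).$$

For LS this kernel is symmetric. For other estimators, points at $b_2$ may draw points at $b_1$ into the cluster, while points at $b_1$ push points at $b_2$ out. One such pair is enough to destroy consistency.

**Theorem 4.1 (Non-existence)** *Let $P$ be regular, and let $\theta_0$ be a theoretical FPC at which $M$ and $\Lambda$ are invertible. Suppose that*

$$\kappa(b_1,b_2)\,\kappa(b_2,b_1)<0\quad\text{for some }b_1,b_2. \tag{4.1}$$

*Then there is a neighborhood $U$ of $\theta_0$ such that*

$$\liminf_nP^n\{\Psi_n\text{ has no zero in }U\}>0 .$$

*Almost surely, $\Psi_n$ has no zero in $U$ for infinitely many $n$.*

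The asymmetry of $\kappa$ is governed by the odd function

$$\xi(r)=\chi(t)\,r\psi'(r)-t\psi(t)\,\chi'(r).$$

It already causes trouble for a single regression with skew errors.

**Corollary 4.2 (Homogeneous regression)** *Let $p\ge1$ and $\psi(t)>0$. Let $P$ be a regular linear regression model with $P\tilde x=0$ and errors independent of $x$. Let $\theta_0$ be a theoretical FPC with the true slopes, at which $M$ and $\Lambda$ are invertible. If $P[w_{\theta_0}\xi(r)]\ne0$, the conclusion of Theorem 4.1 holds.*

For Proposal 2 with $k<t$, the function $\xi$ is a nonzero multiple of $r1[|r|<k]$. Since $P[w_{\theta_0}\psi(r)]=0$, the last condition becomes

$$P\{k\le r\le t\}\ne P\{-t\le r\le-k\}.$$

So any imbalance between the two clipped tails suffices.

**Proposition 4.3 (Trapping)** *Let $\theta_0$ be a stable theoretical FPC of a regular $P$, and let $U$ be a sufficiently small closed ball around it. Almost surely, for large $n$ and all $\theta\in U$, the equations (2.1) for $w=w_\theta$ have exactly one solution in $U$. This solution lies in the interior of $U$.*

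An FPA that starts in $U$ and selects this solution never leaves $U$. There are finitely many subsets, so on the event of Theorem 4.1 it runs into a cycle of length at least two.

For Proposal 2 no selection is involved. Its equations characterize the minima of a convex function (Huber 1981, Section 7.7), so the isolated solution is the only one. Hence the analogue of Hennig's convergence theorem fails for Proposal 2, on a set of Gaussian mixture samples whose probability does not tend to zero.

## 5 Convergence and breakdown of the exceptional estimators

Put $K(r)=\int_r^t\psi$, which is an even function. Only the values of $\psi$ and $\chi$ on $[-t,t]$ enter Definition 2.1. Given (V), rescale $\chi$ so that $a=1$. Continue $\psi$ beyond $t$ by nonnegative values, and put $\chi=r\psi-sK$ everywhere. Let $\nu=(p+1)\chi(0)$. Then (2.1) are the stationarity equations of

$$J(w,\theta)=\sigma^{-s}\Big(\sum_iw_iK(r_i)-(p+1)K(0)\Big). \tag{5.1}$$

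In this section the estimator is a maximizer of $J(w,\cdot)$. Data are in **general position** if any $p+1$ of the $x_i$ are linearly independent and no $p+2$ points lie on a regression hyperplane.

**Theorem 5.1 (Convergence)** *For data in general position and any start with more than $p+1$ points, the FPA based on (5.1) is well defined and stops after finitely many steps.*

The freedom beyond $t$ can be used to obtain robustness.

**Proposition 5.2 (High breakdown)** *Let $c>3$ and $s=2/(c-1)$. Let $\psi(r)=r$ on $[0,t]$, $\psi(r)=2t-r$ on $[t,2t]$, and $\psi(r)=0$ beyond $2t$.*

*(a) The FPA based on (5.1) can only stop at LS-FPCs.*

*(b) If fewer than $(m-p-1)/2$ of $m$ points in general position are replaced arbitrarily, the estimator stays in a compact subset of $\Theta$.*

*(c) Under $P_0$, the parameters $\theta_n$ of Theorem 3.1(a) can be chosen so that, almost surely for large $n$, $\theta_n$ maximizes $J(w_{\theta_n},\cdot)$.*

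So a breakdown point tending to 1/2 is compatible with convergence, and this estimator retains the cluster of a normal population.

## 6 Conclusion

Within the class (A1)–(A3) and for $p\ge1$, the identity (V) marks the exact limit of the consistency theory for FPCs. A robust estimator cannot be combined freely with a cutoff. Its scale equation has to be matched to that cutoff.

The negative results concern exact fixed points and do not exclude approximate ones. The lower bound on the probability is not evaluated and may be very small. Estimators outside the class, such as the median with the MAD, are not treated. No failure is claimed under the exact normal model.

## 7 Proofs

### 7.1 Preparations

The letters $C$ and $c'$ denote positive constants that may change from line to line. Three standard facts are used. References marked VW are to van der Vaart and Wellner (1996).

**(E1)** Let a family of functions be indexed by a compact set and have an envelope with all moments finite. Suppose that at each parameter value it is continuous in the parameter for almost every $z$. Then it is covered by finitely many $L_1(P)$-brackets of any given size. By Markov's inequality for high moments, the probability that the uniform deviation of sample means from expectations exceeds a fixed $\delta>0$ is $O(n^{-k})$ for every $k$.

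**(E2)** A VC class with integrable envelope satisfies the uniform strong law. For a VC class with envelope $F$,

$$E\sup_f\Big|\sum_i f(z_i)-nPf\Big|\le C(nPF^2)^{1/2},$$

where $C$ depends only on the VC index (VW, Theorems 2.4.3, 2.6.7, 2.14.1). A monotone function of $r(\cdot,\theta)$, multiplied by a fixed function, gives a VC class as $\theta$ varies (VW, Lemmas 2.6.15, 2.6.18). So the uniform strong law also covers functions of $r$ of bounded variation, multiplied by coordinates of $x$.

**(E3)** (Stone 1965.) Let $S_N$ be a sum of $N$ i.i.d. bounded centered vectors in $\mathbb R^d$, whose characteristic function has modulus less than one outside the origin. Let $\phi$ be the limiting normal density of $S_N/\sqrt N$. For every cube $Q$, uniformly in $v$,

$$N^{d/2}\Pr(S_N\in v+Q)-\operatorname{vol}(Q)\,\phi(v/\sqrt N)\to0 .$$

*Smooth part and step part.* Let $\bar h$ be $h$ with $r$ clipped to $[-t,t]$, and put

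$$v(z,\theta)=1[r>t]\,j(x,+)+1[r<-t]\,j(x,-).$$

Then $w_\theta h=\bar h-v$. Accordingly write $\Psi_n=\bar\Psi_n-V_n$ with $V_n(\theta)=\sum_i v(z_i,\theta)$. By dominated convergence, $P\bar h$ and $Pv$ have the continuous derivatives $-M(\theta)$ and $-H(\theta)$.

A point lies in the strip if and only if both of the functions

$$g_\pm(z,\theta)=u(x,\pm)^\top\theta\mp y$$

are nonnegative. These functions are affine in $\theta$.

*Asymmetry of the kernel.* Let $D=\operatorname{diag}(\psi(t)\mathbf I_{p+1},\chi(t)/t)$. Then $j=Du$, and $HD$ is symmetric. Hence

$$S:=\Lambda D-D\Lambda^\top=MD-DM^\top=\frac1{t\sigma}\begin{pmatrix}0&\Delta\\-\Delta^\top&0\end{pmatrix},\qquad\Delta=P[w_\theta\xi(r)x],$$

and

$$\kappa(b_2,b_1)-\kappa(b_1,b_2)=u(b_1)^\top\Lambda^{-1}S\,(\Lambda^{-1})^\top u(b_2). \tag{7.1}$$

### 7.2 A threshold system without equilibrium

**Lemma 7.1** *Assume (4.1). There are finitely many units $i$, with locations $b(i)\in\{b_1,b_2\}$, positive integer weights $m_i$ and thresholds $\zeta_i$, and there is $\gamma>0$, with the following property. For a set $I$ of units, put*

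$$\phi_i(I)=\sum_{l\in I}m_l\,\kappa(b(i),b(l)).$$

*For every $I$, either $\phi_i(I)\le\zeta_i-\gamma$ for some $i\in I$, or $\phi_i(I)\ge\zeta_i+\gamma$ for some $i\notin I$.*

**Proof.** Call $I$ an equilibrium if $\phi_i\ge\zeta_i$ on $I$ and $\phi_i\le\zeta_i$ outside $I$. By finiteness it suffices to construct a system without equilibrium.

Write $\kappa_{kl}=\kappa(b_k,b_l)$. If $\kappa_{11}<0$, take one unit at $b_1$ with weight 1 and threshold $\kappa_{11}/2$. The case $\kappa_{22}<0$ is the same. So let $\kappa_{11},\kappa_{22}\ge0$, and choose integers $N>Q$ with

$$Q|\kappa_{12}|>\kappa_{11}+1,\qquad N|\kappa_{12}|>Q\kappa_{11},$$

such that these inequalities also hold with the indices interchanged.

At $b_1$ place one unit of weight $2Q$ with reduced threshold 0, and units of weight 1 with reduced thresholds

$$\pm(\kappa_{11}+1/N)\,l,\qquad l=Q+1,\dots,N.$$

The actual thresholds are obtained by adding $N(\kappa_{11}+\kappa_{12})$. Do the same at $b_2$ with the indices interchanged.

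Suppose that $I$ is an equilibrium, and let $N+k_1$ and $N+k_2$ be its weights at the two locations. At each location $I$ is an initial segment in the order of the thresholds. Hence $Q\le|k_1|,|k_2|\le N$. The reduced thresholds at $b_1$ are compared with $\kappa_{11}k_1+\kappa_{12}k_2$. I claim that

$$\kappa_{12}k_1k_2>0\ \Rightarrow\ |k_1|=N,\qquad \kappa_{12}k_1k_2<0\ \Rightarrow\ |k_2|<N. \tag{7.2}$$

Passing to the complement of $I$ and reflecting the reduced thresholds changes the signs of $k_1$ and $k_2$. So assume $k_1>0$.

- If $k_1<N$, the first excluded unit gives $\kappa_{12}k_2\le\kappa_{11}+1$. By the choice of $Q$, this forces $\kappa_{12}k_2<0$.
- If $\kappa_{12}k_2<0$, the last included unit cannot have a positive reduced threshold, so $k_1=Q$. Its condition then gives $|\kappa_{12}k_2|\le Q\kappa_{11}$, whence $|k_2|<N$.

This proves (7.2), which also holds with the indices interchanged. By (4.1), the products $\kappa_{12}k_1k_2$ and $\kappa_{21}k_1k_2$ have opposite signs. Say the first is positive. Then $|k_1|=N$ by the first implication, and $|k_1|<N$ by the second one with interchanged indices. This is a contradiction. ∎

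### 7.3 The sample near an approximate zero

For a center $\vartheta$, write $\tau=n(\theta-\vartheta)$. The **window** of radius $R$ consists of the points $z$ with $n|g_\pm(z,\vartheta)|\le R|u(x,\pm)|$ for at least one sign. A point outside the window stays above, inside or below the strip as long as $|\tau|\le R$.

**Lemma 7.2** *Let $P$ be regular, $\Psi_P(\theta_0)=0$ and $\varepsilon>0$. There are a closed ball $U$ around $\theta_0$ and a constant $C_0$ such that, for each $R>0$, there are $C_1\in\mathbb N$ and $c_1>0$ with the following property. For every $\delta>0$, all large $n$ and all $\vartheta$ with $|\vartheta-\theta_0|\le n^{-1/2}$, the next three statements hold together with probability at least $c_1n^{-d/2}$.*

- **(B1)** *$|\Psi_n(\theta)+\Lambda\tau|\le\varepsilon|\tau|+C_0$ for all $\theta\in U$.*
- **(B2)** *The window contains at most $C_1$ sample points.*
- **(B3)** *$|\bar\Psi_n(\theta)-\bar\Psi_n(\vartheta)+M\tau|\le\delta$ for $|\tau|\le R$.*

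**Proof.** Choose $U$ so that $M(\theta)$ and $H(\theta)$ stay within $\varepsilon/4$ of $M$ and $H$ on $U$.

**Step 1: the smooth part.** The derivative of $\bar h$ in $\theta$ is bounded by $C|x|^2$ on $U$, and (E1) applies to it. Integrate it along segments. This is legitimate despite the kinks, because $r$ is constant or strictly monotone on each segment. Outside an event of probability $o(n^{-d/2})$, uniformly in $\vartheta$, this gives (B3) and

$$|\bar\Psi_n(\theta)-\bar\Psi_n(\vartheta)+M\tau|\le\varepsilon|\tau|/2\qquad(\theta\in U). \tag{7.3}$$

**Step 2: the step part.** The differences $v(\cdot,\theta)-v(\cdot,\vartheta)$ with $|\tau|\le2^k$ have an envelope $F$ with $PF^2\le C2^k/n$, by regularity. Apply (E2) to each coordinate and each of the two sides. The supremum of the centered sums of these differences then has expectation at most $C2^{k/2}$.

Now use Markov's inequality on dyadic shells, as in Kim and Pollard (1990, Lemma 4.1). The probability that a centered sum exceeds $\varepsilon|\tau|/4+C'$ somewhere in $U$ is at most

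$$\frac C{C'}+\sum_{k\ge1}\frac{C2^{k/2}}{\varepsilon2^{k-3}+C'} .$$

This is less than $1/8$ for large $C'$. Hence, with probability at least $7/8$,

$$|V_n(\theta)-V_n(\vartheta)+H\tau|\le\varepsilon|\tau|/2+C'\qquad(\theta\in U). \tag{7.4}$$

The expected number of points in the window is at most $CR$. So (B2) has probability at least $7/8$ for a suitable $C_1$.

**Step 3: hitting zero.** Fix $t'\in(r_0,t)$. Let $Q_\vartheta$ be the law under which $(\tilde x,r(z,\vartheta))$ is uniform on $[-1,1]^p\times[-t',t']$. If $U$ was chosen small enough and $n$ is large, its support lies inside all strips with $\theta\in U$ and outside the window.

Since $f$ is positive and continuous, $P\ge\pi Q_\vartheta$ for a constant $\pi\in(0,1)$. Generate the sample by marking each point with probability $\pi$. Draw the marked points from $Q_\vartheta$ and the others from $(P-\pi Q_\vartheta)/(1-\pi)$. Let $\mathcal F$ be generated by the marks and the unmarked points. The events (7.4) and (B2) belong to $\mathcal F$.

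Let $N$ be the number of marked points, and let $Y=E(\Psi_n(\vartheta)\mid\mathcal F)$. Since $\Psi_P(\vartheta)=O(n^{-1/2})$, we have $E|Y|^2\le Cn$. With probability at least $1/2$, therefore, (7.4) and (B2) hold together with $N\ge\pi n/2$ and $|Y|\le C\sqrt n$.

Given $\mathcal F$, the vector $\Psi_n(\vartheta)-Y$ is a sum of $N$ i.i.d. bounded centered vectors. Their law does not depend on $\vartheta$ or $n$. Suppose that its characteristic function has modulus one at $(\ell_1,\ell_2)$. Then the continuous function $\psi(r)x^\top\ell_1+\chi(r)\ell_2$ takes values in a discrete set on the box, and hence is constant there. Its odd and even parts in $r$ show that $\ell_1=0$ and $\ell_2=0$.

So (E3) applies. On the event just described it gives

$$\Pr(|\Psi_n(\vartheta)|\le1\mid\mathcal F)\ge c'n^{-d/2}.$$

Remove the exceptional event of Step 1. Then (7.3) and (7.4) give (B1) with $C_0=C'+1$. ∎

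### 7.4 Proof of Theorem 4.1

A magnified copy of the system of Lemma 7.1 is inserted into a sample as in Lemma 7.2. The resulting probabilities are then added over a grid of centers.

**Step 1: constants.** Let $A\ge1$ bound $\|\Lambda^{-1}\|$, $|u(b_1)|$ and $|u(b_2)|$. Let it also bound $|w_\theta h(z,\theta)|$ for all $\theta$ and all $z$ whose covariate is within distance 1 of that of $b_1$ or $b_2$. Put $\Omega=\sum_im_i$ and $A_1=2A(1+\Omega A)$.

Choose $\varepsilon\le1/(2A)$ with $A^2A_1\varepsilon\le\gamma/4$. Lemma 7.2 provides $U$ and $C_0$. Choose an integer $m\ge C_0$ with $A^2C_0+2\le\gamma m/4$, and put

$$L=m\Omega,\qquad R=\max\{A_1m,\ (m\max_i|\zeta_i|+2)/t\}.$$

Lemma 7.2 now provides $C_1$ and $c_1$. The number $\delta\le1$ is chosen last, and $n$ is large. The constants in $O(\delta)$ below do not depend on $n$, $\vartheta$ or the sample.

**Step 2: insertion.** Take a sample of size $n$ satisfying (B1)–(B3) at $\vartheta$. Let $e\in[0,1]$ be a shift, to be chosen below. For each unit $i$, add $mm_i$ points $z$ whose covariates are within $\delta$ of that of $b(i)$ and which satisfy

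$$|ng(z,\vartheta)+m\zeta_i+e|\le\delta .$$

Here $g$ is $g_+$ or $g_-$ according to the side of $b(i)$. All $L$ new points lie in the window, because $|u|\ge t$.

For $|\tau|\le R$, such a point lies in the strip if and only if

$$ng(z,\theta)=u(b(i))^\top\tau-m\zeta_i-e+O(\delta) \tag{7.5}$$

is nonnegative. It then contributes $j(b(i))+O(\delta)$ to the estimating function $\Psi^+$ of the enlarged sample. By (B1),

$$|\Psi^+(\theta)+\Lambda\tau|\le\varepsilon|\tau|+C_0+LA\qquad(\theta\in U). \tag{7.6}$$

Hence every zero of $\Psi^+$ in $U$ has $|\tau|\le2A(C_0+LA)\le A_1m\le R$.

**Step 3: no unit is split.** At such a zero, (B3) gives

$$M\tau=\Psi_n(\vartheta)-[V_n(\theta)-V_n(\vartheta)]+\sum j(b(i))+O(\delta),$$

where the sum runs over the new points in the strip. By (B2), the right side without its error term belongs to a set of at most $3^{C_1}2^L$ vectors. This set is determined by the original sample and does not depend on $e$.

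Since $M$ is invertible, all numbers $u(b(i))^\top\tau-m\zeta_i$ lie within $O(\delta)$ of a set of at most $C_2=\Omega\,3^{C_1}2^L$ numbers, again determined by the original sample. Let $e$ be the first of $0,1/C_2,\dots,1$ that has distance at least $1/(2C_2)$ from this set.

For small $\delta$, the error term in (7.5) then does not affect the sign. So the new points in the strip are exactly those belonging to the units in

$$I=\{i:\ u(b(i))^\top\tau>m\zeta_i+e\}.$$

**Step 4: there is no zero.** By (B1), at a zero of $\Psi^+$,

$$\Big|\Lambda\tau-m\sum_{l\in I}m_lj(b(l))\Big|\le\varepsilon A_1m+C_0+O(\delta).$$

For small $\delta$, the choices in Step 1 give

$$|u(b(i))^\top\tau-m\phi_i(I)|\le\gamma m/2-1\quad\text{for all }i.$$

It follows that $\phi_i(I)>\zeta_i-\gamma$ on $I$ and $\phi_i(I)<\zeta_i+\gamma$ outside $I$. This contradicts Lemma 7.1. Thus $\Psi^+$ has no zero in $U$. Fix $\delta$ from now on.

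**Step 5: counting.** Consider an i.i.d. sample of size $n+L$. Call an ordered $L$-tuple of distinct indices *successful* if the other $n$ points satisfy (B1)–(B3) and the points of the tuple are placed as in Steps 2 and 3.

Each prescribed region has probability at least $c'/n$, because $f$ is positive and continuous. So a given tuple is successful with probability at least $c'n^{-d/2-L}$, and there are at least $n^L$ tuples.

If one tuple is successful, the window contains at most $C_1+L$ points. Every successful tuple consists of such points, so at most $(C_1+L)^L$ tuples are successful. The event $B_\vartheta$ that some tuple is successful therefore has probability at least $c'n^{-d/2}$.

Suppose that $B_\vartheta$ and $B_{\vartheta'}$ both occur. Apply (7.6) for both centers at $\theta=\vartheta'$. With $\tau=n(\vartheta'-\vartheta)$ this gives

$$|\Lambda\tau|\le\varepsilon|\tau|+2(C_0+LA),$$

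and hence $|\tau|\le2A_1m$. So the events $B_\vartheta$ are disjoint on a grid of mesh $3A_1m/n$. At least $c'n^{d/2}$ grid points satisfy $|\vartheta-\theta_0|\le n^{-1/2}$. Adding their probabilities proves the first assertion.

The event that there is no zero in $U$ for infinitely many $n$ thus has positive probability. It is invariant under finite permutations of the observations. By the Hewitt–Savage zero-one law, its probability is one. ∎

### 7.5 Proof of Corollary 4.2

The residual is independent of $x$, and $P\tilde x=0$. So $\Lambda$ is block diagonal. Its slope block is $\lambda\Sigma$, with $\lambda\neq0$ and $\Sigma=P\tilde x\tilde x^\top$. Let $\Lambda_2$ be its $2\times2$ block for intercept and scale.

Take $b_1=(x_1,+)$ and $b_2=(x_2,-)$. Both $\kappa(b_1,b_2)$ and $\kappa(b_2,b_1)$ are the sum of a constant and the term

$$-\psi(t)\lambda^{-1}\tilde x_1^\top\Sigma^{-1}\tilde x_2 .$$

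By (7.1), the two constants differ by $2P[w_{\theta_0}\xi(r)]/(\sigma\det\Lambda_2)\ne0$. The displayed term takes all real values, so (4.1) can be achieved. ∎

### 7.6 The normal model

The sign argument for $\beta$ in the next proof follows Step 3 of Hennig's proof of his Theorem 6.1.

**Lemma 7.3** *$\Psi_{P_0}$ has exactly one zero $\theta_0=(0,\sigma_0)$. There, $\Lambda$ is diagonal with positive entries and $H$ is diagonal with nonnegative entries, so that $\theta_0$ is stable. For every $\alpha'>0$ and every neighborhood $U_0$ of $\theta_0$,*

$$\inf\{|\Psi_{P_0}(\theta)|:\ \theta\notin U_0,\ P_0w_\theta\ge\alpha'\}>0. \tag{7.7}$$

**Proof.** We have

$$\Psi_{P_0}(\theta)=E\int_{-t}^t\binom{\psi(r)x}{\chi(r)}\sigma\varphi(x^\top\beta+\sigma r)\,dr .$$

For $v\ne0$, the integral $\int_0^t\psi(r)[\varphi(v+\sigma r)-\varphi(v-\sigma r)]\,dr$ has the sign of $-v$. So the scalar product of $\beta$ with the first block is negative unless $\beta=0$.

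For $\beta=0$, the scale equation is equivalent to

$$\int_0^t\chi(r)e^{-\sigma^2(r^2-r_0^2)/2}\,dr=0.$$

By (A2) and (A3), the left side decreases strictly in $\sigma$ from a positive value to $-\infty$. This defines $\sigma_0$.

At $\theta_0$, the off-diagonal entries of $\Lambda$ vanish by parity and by $Exx^\top=\mathbf I_{p+1}$. Its diagonal entries for $\beta$ and for $\sigma$ are, respectively,

$$\sigma_0^2\int_{-t}^tr\psi(r)\varphi(\sigma_0r)\,dr>0,\qquad \sigma_0^2\int_{-t}^t\chi(r)(r^2-r_0^2)\varphi(\sigma_0r)\,dr>0.$$

Further, $H=2\varphi(t\sigma_0)\operatorname{diag}(\psi(t)\mathbf I_{p+1},t\chi(t))$. Stability follows from $M=\Lambda+H$.

For (7.7), take a sequence with $P_0w_\theta\ge\alpha'$ and $\Psi_{P_0}(\theta)\to0$. Write $r=\omega y-x^\top\mu$, where $\omega=1/\sigma$ and $\mu=\beta/\sigma$. The normal variable $r$ must have bounded mean and variance along the sequence. So $(\mu,\omega)$ converges along a subsequence. Consider the limit.

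- If $\omega>0$, the limit is a zero of $\Psi_{P_0}$, and hence it corresponds to $\theta_0$.
- Suppose that $\omega=0$ and that $\mu$ has a nonzero slope. The scalar product of $-\mu$ with the first block tends to $E(r\psi(r)1[|r|\le t])>0$, where $r=-x^\top\mu$. This is impossible.
- Otherwise $r$ tends in probability to a constant $r_*\in[-t,t]$. The last two coordinates of $\Psi_{P_0}$ equal $(\psi(r_*),\chi(r_*))P_0w_\theta+o(1)$. This is impossible too, since $\psi$ and $\chi$ have no common zero in $[-t,t]$. ∎

### 7.7 Proof of Theorem 3.1(b)

**Step 1: the theoretical FPC.** By Lemma 7.3 and the implicit function theorem, $\Psi_P$ has a zero $\theta_\epsilon=\theta_0+O(\epsilon)$. By continuity it is stable for small $\epsilon$, and $\Lambda$ is invertible there. On a fixed small ball $U_0$ around $\theta_0$, the symmetric part of $\Lambda(\theta)$ is positive definite. So $\theta_\epsilon$ is the only zero in $U_0$.

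**Step 2: what the failure of (V) implies.** Choose $\lambda$ so that the odd function $\eta=\xi-\lambda\psi$ satisfies

$$\int_{-t}^tr\eta(r)\varphi(\sigma_0r)\,dr=0.$$

Suppose that $\eta=0$ almost everywhere on $[-t,t]$. Integration over $[r,t]$ gives

$$t\psi(t)\chi(r)=\chi(t)\,r\psi(r)+(\chi(t)+\lambda)K(r).$$

If $\psi(t)>0$, this is (V), and $s>0$ follows from $\chi(0)<0$. If $\psi(t)=0$, it is a linear differential equation of the form $rK'=\text{const}\cdot K$ with $K(t)=0$. Then $K=0$ on $(0,t]$, contrary to (A2). Hence $\eta$ is not almost everywhere zero.

**Step 3: the asymmetry.** Let

$$G(\theta)=P_0[w_\theta\eta(r)x]=E\Big[x\int_{-t}^t\eta(r)\sigma\varphi(x^\top\beta+\sigma r)\,dr\Big].$$

This function is smooth and vanishes for $\beta=0$. By the choice of $\lambda$, its derivative at $\theta_0$ is zero. Since $P[w_\theta\psi(r)x]=0$ at $\theta_\epsilon$, we obtain

$$\Delta=(1-\epsilon)G(\theta_\epsilon)+\epsilon G(\beta_\epsilon-\beta_*,\sigma_\epsilon)=\epsilon G(-\beta_*,\sigma_0)+o(\epsilon).$$

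Put $q(v)=\sigma_0\int_{-t}^t\eta(r)\varphi(v+\sigma_0r)\,dr$. Gaussian integration by parts gives, for the first slope coordinate,

$$G_1(\beta,\sigma_0)=\beta_1\,Eq'(x^\top\beta).$$

The last factor is the integral of $\sigma_0\eta(r)$ against the derivative of the $\mathcal N(0,1+\beta_1^2+\dots+\beta_p^2)$ density at $\beta_{p+1}+\sigma_0r$. It is therefore real analytic in $\beta$. At zero slopes it equals $q'(\beta_{p+1})$.

Convolution with $\varphi$ is injective, and $q$ vanishes at infinity. So $q'$ is not identically zero. It follows that $G_1(-\beta_*,\sigma_0)\ne0$ for almost every $\beta_*$. Fix such a $\beta_*$.

**Step 4: a non-reciprocal pair.** Let $b^v=((v,0,\dots,0,1),+)$, where $v$ is the first slope coordinate. The functions $\kappa(b^0,b^v)$ and $\kappa(b^v,b^0)$ are affine in $v$.

Let $\Lambda^0$ be the diagonal matrix of Lemma 7.3. The common value of the two functions at $v=0$ tends to

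$$\psi(t)/\Lambda^0_{p+1,p+1}+t\chi(t)/\Lambda^0_{dd}>0$$

as $\epsilon\to0$. By (7.1), their slopes differ by

$$\frac{\epsilon\,G_1(-\beta_*,\sigma_0)}{\sigma_0\Lambda^0_{11}\Lambda^0_{dd}}+o(\epsilon)\ne0 .$$

Two different affine functions with the same positive value at 0 have opposite signs somewhere. So (4.1) holds for small $\epsilon$, and Theorem 4.1 provides a neighborhood $U$.

**Step 5: other large FPCs.** Uniformly on $\Theta$, we have $|\Psi_P-\Psi_{P_0}|\le C\epsilon$ and $|Pw_\theta-P_0w_\theta|\le\epsilon$. Use (7.7) with $\alpha'=\alpha/4$ outside $U_0$, and Step 1 inside $U_0$. For small $\epsilon$ this shows that $|\Psi_P|$ is bounded away from zero on

$$\{\theta\notin U:\ Pw_\theta\ge\alpha/2\}.$$

By (E2), $\Psi_n/n\to\Psi_P$ and $n^{-1}\sum_iw_\theta(z_i)\to Pw_\theta$ almost surely, uniformly on $\Theta$. So eventually every FPC with at least $\alpha n$ points has its parameter in $U$. Both assertions now follow from Theorem 4.1. ∎

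### 7.8 Proof of Theorem 3.1(a)

Evaluating (V) at $t$ gives $a\chi(t)=t\psi(t)$. Hence $\psi(t)>0$, and $K$ changes sign at $t$. Let $W=\operatorname{diag}(\mathbf I_{p+1},a)$. Then $WD=\psi(t)\mathbf I_d$, so $WH$ is symmetric and positive semidefinite.

Differentiating (V) gives $a\chi'=r\psi'+(1+s)\psi$. Together with $\Psi_P(\theta_0)=0$, this shows that $WM$ is symmetric. The first stability condition makes $WM$ positive definite. The second then makes $W\Lambda=WM-WH$ positive definite.

The function $J_P(\theta)=\sigma^{-s}P[w_\theta K(r)]$ has gradient $\sigma^{-s-1}W\Psi_P(\theta)$. Its Hessian at $\theta_0$ is thus negative definite. So $\theta_0$ is its only maximizer on a small closed ball $U$.

Define $J(w,\theta)$ as in (5.1), with the constant $-(p+1)K(0)$ replaced by $a\nu/s$. Let $J_n(\theta)=J(w_\theta,\theta)$. This function is continuous, because $K(\pm t)=0$. By (E1), $J_n/n\to J_P$ uniformly on $U$ almost surely. Hence maximizers $\theta_n$ of $J_n$ on $U$ converge to $\theta_0$, and eventually they are interior.

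Near $\theta_n$ we have $J(w_{\theta_n},\theta)\le J_n(\theta)$, with equality at $\theta_n$. So $\theta_n$ is a local maximizer of the differentiable function $J(w_{\theta_n},\cdot)$. Its gradient there is $\sigma_n^{-s-1}W\Psi_n(\theta_n)$, which must vanish. ∎

### 7.9 Proof of Proposition 4.3

Let

$$T(\theta,\theta')=\theta'+M^{-1}P[w_\theta h(\cdot,\theta')].$$

This map is continuously differentiable near $(\theta_0,\theta_0)$. At that point its value is $\theta_0$, its derivative in $\theta'$ is zero, and its derivative in $\theta$ is $M^{-1}H$.

Put $q=\|M^{-1}H\|$ and $\delta=(1-q)/4$. For a ball $U$ of small radius $\varrho$, it follows on $U\times U$ that

$$\|\partial_{\theta'}T\|\le\delta,\qquad|T-\theta_0|\le(q+2\delta)\varrho .$$

By (E1), the sample version of $T$, including the term $\nu/n$, converges uniformly almost surely. So does its derivative in $\theta'$. For large $n$ and every $\theta\in U$, the sample version is therefore a contraction in $\theta'$ that maps $U$ into its interior. Its fixed points are the solutions of (2.1) for $w=w_\theta$. Banach's theorem completes the proof. ∎

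### 7.10 Proof of Theorem 5.1

Here $K\le K(0)$, and $K(r)$ has the sign of $t-|r|$. Let $w$ contain more than $p+1$ points. Then $J(w,\theta)>0$ for $\beta=0$ and large $\sigma$.

Conversely, $J(w,\theta)>0$ requires at least $p+2$ points with $|r_i|<t$. By general position, this bounds $\sigma$ away from zero and gives $|\beta|\le C(1+\sigma)$. Also $J\le nK(0)\sigma^{-s}$. So the maximum is attained, and the next subset again contains more than $p+1$ points.

The subset $w_\theta$ maximizes $J(\cdot,\theta)$. Therefore

$$J(w^k,\theta^k)\le J(w^{k+1},\theta^k)\le J(w^{k+1},\theta^{k+1}).$$

Suppose that equality holds throughout. Then $w^{k+1}$ arises from $w^k$ by adding points with $|r_i|=t$, and $\theta^k$ is a maximizer for both subsets. Subtract the two scale equations. Since $\chi(t)>0$, no point was added.

Hence $\max_\theta J(w^k,\theta)$ increases strictly until the FPA stops. There are only finitely many subsets. ∎

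### 7.11 Proof of Proposition 5.2

**(a)** On $[-t,t]$ we have $\psi(r)=r$ and $\chi(r)=c(r^2-1)/(c-1)$. Together with $\nu=(p+1)\chi(0)$, this gives Hennig's fixed point equations.

**(b)** We have $|K|\le K(0)$, and $K(r)=-K(0)$ for $|r|\ge2t$. Let $k<(m-p-1)/2$ points be replaced.

If $J>0$, more than $(m+p+1)/2$ points have $|r_i|<2t$. At least $p+2$ of them are original points. This gives $\sigma\ge c'$ and $|\beta|\le C(1+\sigma)$, with constants depending only on the original data.

Take $\beta=0$ and a large $\sigma_1$, depending only on the original data. The bracket in (5.1) is then at least

$$(m-2k-p-1)K(0)-K(0)/2\ \ge\ K(0)/2 .$$

So the supremum of $J$ is at least $\sigma_1^{-s}K(0)/2$. Since $J\le mK(0)\sigma^{-s}$, the maximum is attained, and the maximizing $\sigma$ is bounded above as well.

**(c)** Since $s<1$, the positive function $J_{P_0}$ of Section 7.8 tends to zero outside compact subsets of $\Theta$. By Lemma 7.3, its only stationary point is $\theta_0$, which is therefore its unique global maximizer.

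Let $F(\theta)=P_0[w_{\theta_0}K(r(\cdot,\theta))]$. Then $\sigma^{-s}F\le J_{P_0}$, with equality at $\theta_0$. So $\theta_0$ is also the unique maximizer of $\sigma^{-s}F$.

Take $\theta_n$ and $U$ from Section 7.8. By (E2) and $\theta_n\to\theta_0$, almost surely

$$\sigma^sJ(w_{\theta_n},\theta)/n\to F(\theta)\quad\text{uniformly on }\Theta .$$

Large values of $\sigma$ cannot be maximizers, because $J/n\le K(0)\sigma^{-s}$. For bounded $\sigma$, we have $F\le-c'$ if $\sigma$ is small or $|\beta|$ is large, because $P_0\{|r|<2t\}$ is then small. On the remaining compact set, $J(w_{\theta_n},\cdot)/n$ converges uniformly to $\sigma^{-s}F$.

Hence eventually all maximizers of $J(w_{\theta_n},\cdot)$ lie in $U$. On $U$,

$$J(w_{\theta_n},\theta)\le J_n(\theta)\le J_n(\theta_n)=J(w_{\theta_n},\theta_n),$$

so $\theta_n$ is one of them. ∎
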